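# Criterion Filtering with Dependent States: Instability at Mixing Rate 1/k

Claude

*Autonomous unpublished manuscript*

ABSTRACT

Tesfatsion's criterion filter is a greedy adaptive-control rule whose convergence theory rests on a stable-frequency condition. With dependent states, the rule's own feedback can destroy this condition. Suppose there are finitely many states and policy classes, the states are exogenous and stationary with conditional probabilities bounded away from zero, and a no-tie condition holds. If the strong mixing coefficients are summable, the rule is shown to settle almost surely on one class and to approach its best policies. Under ergodicity alone it does so outside a set of periods of density zero. For each $\eta>0$, a two-armed bandit satisfying the same standing assumptions is then constructed, with mixing coefficients $O(1/k)$ and stable frequencies along every fixed policy sequence. With positive probability, an optimistic gambler in this problem switches forever and selects the worst policy in at least $n^{1-\eta}$ of the first $n$ periods, for all large $n$.

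## 1. INTRODUCTION

Tesfatsion [8] partitions a set of policies into cells, each consisting of policies with the same effect on the state. A policy is evaluated by averaging its prior value with the returns it would have earned at the states observed for its cell, and a policy with the highest evaluation is selected. If state frequencies are stable and the cells have distinct optimal values, the rule settles on one cell and approaches its best policies.

The frequency hypothesis does not mention independence, but it is verified in [8] only for independent states. For dependent states there is a difference between stable frequencies along each *fixed* policy sequence and stable frequencies along the sequence that the rule generates. The first property follows from any polynomial mixing rate. The convergence proofs use the second. The present paper determines which polynomial rates guarantee it.

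Sec. 2 sets out the model. There are finitely many states and cells, and the state process is stationary and exogenous. Every state has conditional probability bounded away from zero, and a slightly strengthened form of the no-tie condition of [8] holds. Under these assumptions, Sec. 3 shows that the conclusions of [8] hold when the strong mixing coefficients $a(k)$ are summable. For an arbitrary ergodic process, the policies converge outside a set of periods of density zero.

Sec. 4 contains the main example, in which the two arms of a bandit are the two sides of one coin. Here $a(k)=O(1/k)$, yet an optimistic gambler can switch forever, permanently overvalue the poorer arm, and select the worst policy $n^{1-\eta}$ times in $n$ periods. The probability of this event tends to one as the prior optimism grows. Thus, in the model of Sec. 2, a bound $a(k)=O(k^{-\chi})$ guarantees settling if and only if $\chi>1$. Moreover, "density zero" cannot be replaced by any fixed power saving. The example does not contradict the theorems of [8] when their hypothesis is imposed on the realized trajectory.

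For independent returns, greedy rules are well understood. Slivkins, Xu, and Zuo [7] characterize their asymptotic success in structured bandits. Zhou, Li, and Wang [11] show that a regularized greedy rule for Bernoulli arms settles on one arm even when means are tied. Consistency of adaptively collected sample means is treated in [6]. For dependent returns, the closest work is that of Grünewälder and Khaleghi [2]. They show that a specially designed sampling rule can bias observations of a Markov chain, and they control such bias by sampling in long batches. Zadorozhnyi, Blanchard, and Carpentier [10] accommodate slow mixing by fixing the schedule within epochs. That switching can exploit dependence is known from [4]. The question here is whether the unmodified greedy rule removes its own sampling bias.

## 2. THE CRITERION FILTER WITH DEPENDENT STATES

PROBLEM 2.1. The policy set $\Theta$ is a disjoint union of finitely many nonempty compact metric spaces $\Theta_\alpha$, $\alpha\in A$, called *cells*. The state set $\Omega$ is finite, and each return function $W(\omega,\cdot)$ is continuous. A strictly stationary process $X_n=(X_n^\alpha)_{\alpha\in A}\in\Omega^A$, $n\in\mathbb Z$, evolves regardless of the policies selected. Its coordinates may depend on one another. If the policy of period $n\ge1$ lies in $\Theta_\alpha$, then cell $\alpha$ is *played* and the state $\omega_n=X_n^\alpha$ is observed.

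PROCEDURE 2.2 ([8, Procedure 3.4]). Fix a continuous prior criterion function $\hat W_1$. In period $n$, using any measurable tie-breaking rule, select a maximizer $\theta_n$ of

$$\hat W_n(\theta)=\frac{\hat W_1(\theta)+\sum_{j\in I_n(\alpha)}W(\omega_j,\theta)}{1+|I_n(\alpha)|},\qquad\theta\in\Theta_\alpha,\quad\alpha\in A,$$

where $I_n(\alpha)$ is the set of earlier periods in which $\alpha$ was played.

The *score* of a cell is the maximum of $\hat W_n$ over it. A *run* is a maximal interval of periods in which one cell is played. Let $N_\alpha(n)$ count the plays of $\alpha$ in periods $1,\dots,n$.

Let $\sigma_\alpha$ be the law of $X_0^\alpha$. The true criterion function is $W_\infty(\theta)=\sum_\omega\sigma_\alpha(\omega)W(\omega,\theta)$ for $\theta\in\Theta_\alpha$, and $\mathcal P(\alpha)$ is its set of maximizers over $\Theta_\alpha$. For distributions $q$ on $\Omega$ put

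$$H_\alpha(q)=\max_{\theta\in\Theta_\alpha}\sum_\omega q(\omega)W(\omega,\theta),\qquad v_\alpha=H_\alpha(\sigma_\alpha),\qquad u_\alpha=\min_qH_\alpha(q).$$

The function $H_\alpha$ is Lipschitz. After $x$ plays with empirical distribution $q$, the score of $\alpha$ is $H_\alpha(q)+O(1/x)$.

DEFINITION 2.3. The *strong mixing coefficient* $a(k)$ is the supremum of $|P(F\cap G)-P(F)P(G)|$ over events $F$ determined by $(X_n)_{n\le0}$ and $G$ determined by $(X_n)_{n\ge k}$. The following conditions will be used.

(E) For some $\delta>0$, $P(X_n^\alpha=\omega\mid X_1,\dots,X_{n-1})\ge\delta$ for all $n\ge1$, $\alpha$, and $\omega$.

(R\*) The sets $\mathcal C_\alpha$ are pairwise disjoint. Here $\mathcal C_\alpha=\{u_\alpha,v_\alpha\}$ if $H_\alpha$ has a minimizer with full support, and $\mathcal C_\alpha=\{v_\alpha\}$ otherwise.

REMARK. Condition (R) of [8] requires distinct values $v_\alpha$. It is equivalent to (R\*) if each cell consists of one policy, or if in each cell one state is strictly worst for all policies. Thus (R\*) covers ordinary bandits with distinct means, and a gambler with positive bets and distinct values $v_\alpha$. It excludes a gambler who may bet zero on both devices.

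Below, $c$ and $C$ denote positive constants that may change from line to line.

THEOREM 2.4. *Suppose $a(k)=O(k^{-\chi})$ with $\chi>0$. There is $\kappa\in(0,1)$, depending only on $\chi$, such that for all $\alpha$, $\omega$, and deterministic $t_1<t_2<\cdots$,*

$$\sum_{j\le m}\bigl[1(X^\alpha_{t_j}=\omega)-\sigma_\alpha(\omega)\bigr]=o(m^\kappa)\quad\text{a.s.}$$

*Hence, for each fixed policy sequence, the empirical distribution of every cell played infinitely often converges a.s. in total variation to $\sigma_\alpha$. This is condition* (CV) *of* [8].

PROOF. It may be assumed that $\chi<1$, so that the sum has variance $O(m^{2-\chi})$. Take an integer $p\ge4/\chi$. At $m=i^p$, the absolute value of the sum exceeds $m^{1-1/p}$ with probability $O(i^{-2})$. Consecutive such values of $m$ differ by $O(m^{1-1/p})$. The Borel–Cantelli lemma gives the assertion with $\kappa=1-1/(2p)$. ■

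EXAMPLE 2.5 (Two-armed bandit: cf. [8, Illustration 3.3]). A coin with stationary probability $2/3$ of heads is tossed in every period. Device 1 wins on heads and device 2 on tails. A policy $(b,\alpha)$ places a bet $b\in\{1,2\}$ on device $\alpha$, and returns $b$ on a win and $-b$ on a loss. Each device is a cell. Then

$$W_\infty(b,1)=b/3,\qquad W_\infty(b,2)=-b/3.$$

Condition (R\*) holds, and $(2,2)$ is the worst policy.

Take the prior $\hat W_1(b,\alpha)=(2g-1)b$ with $g>0$. For $g\le1$ this is the barycentric prior of [8]. Then $\hat W_n(b,\alpha)=(2p_\alpha-1)b$, where

$$p_\alpha=\frac{g+\text{wins on }\alpha}{m_\alpha},\qquad m_\alpha=1+\text{plays of }\alpha.$$

The gambler plays the device with the larger estimate $p_\alpha$, and bets 2 if that estimate exceeds $1/2$. Ties are resolved by keeping the current device, starting with device 1.

## 3. STABILITY

Let $I$ be the random set of cells played infinitely often. If $|I|\ge2$, let $\lambda_n$ be the second largest of their scores at the start of period $n$, counted with multiplicity. The first lemma is a version of the running-minimum argument for index rules (cf. [11]).

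LEMMA 3.1. *Suppose $|I|\ge2$. Then $\lambda_n$ decreases to a limit $L$, and no cell in $I$ ever has a score below $L$. The scores of such a cell at the ends of its runs tend to $L$. At the start of a run, the score of the cell played is the smallest it has yet had.*

PROOF. Only a largest score can change in a period, so $\lambda_n$ cannot increase. Scores are bounded, so $L$ exists. A cell in $I$ keeps its score until it is next played, say in period $n$, and that score is then at least $\lambda_n\ge L$. When a different cell of $I$ is played in period $n$, the score is at most $\lambda_n$. This gives the limit at the ends of runs.

During a run the best rival score is constant. The score of the cell played is at least this constant before each play, and at most this constant after the last. The final assertion follows by induction over runs. ■

The next lemma shows that frequent runs wear down a score.

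LEMMA 3.2. *Assume* (E). *Fix a cell $\beta$, a word $w\in\Omega^h$, and a random period $\tau\le\infty$ such that $\{\tau=n\}$ is determined by $X_1,\dots,X_{n-1}$. There is a random variable $U\ge0$, with $\mathrm EU\le1$, having the following property. Suppose $\tau<\infty$, $|I|\ge2$, $\beta\in I$, and*

$$\max_{\theta\in\Theta_\beta}\sum_{i\le h}W(w_i,\theta)\le hL-2.\tag{3.1}$$

*If $\beta$ has score $V$ at the start of period $\tau$, and $s$ of its runs begin in $[\tau,n]$, then*

$$s\le h\delta^{-h}\bigl[(V-L)(N_\beta(n)+h+1)+2U\bigr].\tag{3.2}$$

PROOF. List the runs of $\beta$ that begin in period $\tau$ or later, and mark those numbered $1,h+1,2h+1,\dots$. Put $\xi_j=0$ if the $j$th marked run exists and one of the first $h$ observations of $\beta$ from its start disagrees with $w$. Otherwise put $\xi_j=1$.

The value of $\xi_j$ is known when the next marked run begins. By (E), it equals 1 with conditional probability at least $\delta^h$. Hence $\exp(j\delta^h/2-\sum_{i\le j}\xi_i)$ is a supermartingale. The maximal inequality shows that

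$$U=\sup_{j\ge0}\Bigl(j\delta^h/2-\sum_{i\le j}\xi_i\Bigr)$$

satisfies $P(U\ge y)\le e^{-y}$. Thus $\mathrm EU\le1$.

Let the $j$th marked run begin after $x_j$ plays of $\beta$, with score $V_j\ge L$. If $\xi_j=1$, then by (3.1) the score $h$ plays later is at most $V_j-2/(x_j+h+1)$. Lemma 3.1 therefore gives

$$V_1\le V,\qquad L\le V_{j+1}\le V_j-\frac{2\xi_j}{x_j+h+1}.$$

With $j=\lceil s/h\rceil$, it follows that $2\sum_{i\le j}\xi_i\le(V-L)(N_\beta(n)+h+1)$. The definition of $U$ now yields (3.2). ■

Conversely, a large biased sample requires many runs. For a finite set $J$ of periods put

$$\Delta_\beta(J)=\sum_\omega\Bigl|\sum_{t\in J}\bigl[1(X_t^\beta=\omega)-\sigma_\beta(\omega)\bigr]\Bigr|\le2|J|.$$

LEMMA 3.3. *Fix $\beta$ and $\eta>0$. Divide the periods into consecutive blocks of length $r$, and call a block bad if $\Delta_\beta>\eta r$ on it. Let $B_r(n)$ count the bad blocks contained in $[1,n]$.*

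(i) *If $J\subseteq[1,n]$ is a union of $s$ intervals and $\Delta_\beta(J)\ge2\eta|J|$, then $\eta|J|\le4sr+2rB_r(n)$.*

(ii) *If $X$ is ergodic, then $\inf_r\limsup_n rB_r(n)/n=0$ a.s.*

(iii) *If $\sum a(k)<\infty$, then $\sup_n r^2B_r(n)/n\to0$ a.s. as $r\to\infty$ through powers of 2.*

PROOF. All but at most $2sr+rB_r(n)$ periods of $J$ lie in blocks that are contained in $J$ and are not bad. This proves (i).

Let $\rho(r)$ be the probability that a block is bad. By the ergodic theorem for the $r$-step shift, $rB_r(n)/n$ converges a.s. to a limit with mean $\rho(r)$. Ergodicity of $X$ gives $\rho(r)\to0$, proving (ii).

Part (iii) rests on a known complete-convergence estimate (cf. [1, 5]), which has a short proof here. Summability gives $\mathrm E\Delta_\beta([1,r])^2=O(r)$. Split a block into $Q$ equal parts, where $Q\ge8/\eta$ is a fixed power of 2. Each part has $\Delta_\beta>\eta r/(2Q)$ with probability $O(1/r)$. A bad block has at least three such parts, and hence two that are not adjacent. Therefore

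$$\rho(r)\le Cr^{-2}+Q^2a(r/Q).$$

Since $a$ is nonincreasing, $r\rho(r)$ is summable over powers of 2. For each $\zeta>0$, the maximal ergodic inequality gives

$$P\Bigl(\sup_n r^2B_r(n)/n>\zeta\Bigr)\le r\rho(r)/\zeta.$$

The Borel–Cantelli lemma proves (iii). ■

THEOREM 3.4. *In Problem* 2.1, *assume* (E) *and* (R\*), *and let $X$ be ergodic. Under Procedure* 2.2 *there is a.s. a cell $\alpha^*$ such that*

(i) $N_{\alpha^*}(n)/n\to1$;

(ii) *$\hat W_n\to W_\infty$ uniformly on $\Theta_{\alpha^*}$;*

(iii) *$\operatorname{dist}(\theta_n,\mathcal P(\alpha^*))\to0$ along the periods in which $\alpha^*$ is played.*

PROOF. Assertion (i) and the ergodic theorem imply (ii), and (ii) implies (iii) by compactness. It remains to prove (i) when $|I|\ge2$. The preceding lemmas hold simultaneously for all words, deterministic periods $\tau$, and rational $\eta$.

Let $\beta\in I$ and $L\notin\mathcal C_\beta$. Every limit point $q$ of the empirical distributions of $\beta$ at the ends of its runs satisfies $H_\beta(q)=L$. By (E) and the strong law for bounded martingale differences, $q$ has full support. Hence $L>u_\beta$. A long word whose frequencies nearly minimize $H_\beta$ then satisfies (3.1).

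The period $\tau$ in (3.2) can be chosen to make $V-L$ arbitrarily small. The number of runs of $\beta$ up to period $n$ is therefore $o(N_\beta(n))$.

Since $L\ne v_\beta$, there is $\eta>0$ such that the set $J$ of all past plays of $\beta$ has $\Delta_\beta(J)\ge2\eta|J|$ at the end of every late run. Lemma 3.3(i) and (ii) show that $N_\beta(n)/n\to0$ along the ends of runs. This ratio rises during runs of $\beta$ and falls between them, so it tends to zero along all periods.

The cells cannot all have density zero. Thus $L\in\mathcal C_{\alpha^*}$ for some $\alpha^*\in I$. By (R\*) there is only one such cell, and it has density one. ■

REMARK. The proof shows that if $|I|\ge2$, then $L=v_{\alpha^*}$, and every other cell in $I$ has a word satisfying (3.1).

THEOREM 3.5. *In Problem* 2.1, *assume* (E), (R\*), *and $\sum a(k)<\infty$. Under Procedure* 2.2, *almost surely one cell $\alpha^*$ is played in all but finitely many periods, $\hat W_n\to W_\infty$ uniformly on that cell, and $\operatorname{dist}(\theta_n,\mathcal P(\alpha^*))\to0$.*

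PROOF. Mixing implies ergodicity, so it suffices to exclude $|I|\ge2$. Suppose this event has positive probability. Restrict attention to an event of positive probability on which $I$ is a fixed set and $\alpha^*$ is a fixed cell $\alpha$. Then $L=v_\alpha$.

Below, $\beta$ ranges over $I\setminus\{\alpha\}$. Fix a word satisfying (3.1) for each $\beta$. Since $v_\beta\ne L$, there is a constant $\eta\in(0,1/2]$ such that the set $J$ of past plays of $\beta$ has $\Delta_\beta(J)\ge4\eta|J|$ at the end of every late run.

Take an integer $\Gamma\ge4/\eta^2$, and write $n=\Gamma^m$. Let $\tau_m$ be the first period from $n$ on in which $\alpha$ is played. Eventually $\tau_m\le2n$. Let $U_{m,\beta}$ be given by Lemma 3.2 for $\tau_m$, and put

$$\varepsilon_m=\lambda_{\tau_m}-L,\qquad e_m=\sqrt n\,\varepsilon_m,\qquad z_m=\frac1{\sqrt n}\sum_\beta N_\beta(\tau_m),$$

$$Y_m=1+\frac{\Delta_\alpha([1,n-1])}{\sqrt n}+\sum_\beta U_{m,\beta}.$$

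The expectations $\mathrm EY_m$ are bounded. Three estimates will be established for large $m$:

$$e_m\le C(z_m+Y_m),\tag{3.3}$$

$$z_{m+1}\le\tfrac12z_m+o(e_m+Y_m),\tag{3.4}$$

$$e_mz_m\ge\tfrac12.\tag{3.5}$$

For (3.3), note that the score of $\alpha$ at $\tau_m$ is at least $v_\alpha+\varepsilon_m$. It is computed from at least $n/2$ periods of $[1,n-1]$, and at most $2\sqrt n\,z_m$ periods of that interval are omitted. Hence

$$\varepsilon_m\le\frac Cn\bigl[1+\Delta_\alpha([1,n-1])+\sqrt n\,z_m\bigr].$$

For (3.4), let $x=N_\beta(\tau_m)$ and $x'=N_\beta(\tau_{m+1})$, and suppose $x'>x/\eta$. The set $J$ of plays of $\beta$ between these times satisfies

$$|J|\ge x'/2,\qquad\Delta_\beta(J)\ge4\eta x'-2x\ge2\eta|J|.$$

By (3.2), it consists of $s\le C(\varepsilon_mx'+Y_m)$ runs.

Fix $\zeta>0$ and take a power of two $r\in[\zeta n/x',2\zeta n/x')$. Theorem 3.4 gives $x'=o(n)$, so $r\to\infty$. By Lemma 3.3(iii), $rB_r(\tau_{m+1})=o(n/r)=o(x')$. Lemma 3.3(i) then gives $x'\le Csr$, so

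$$x'^2\le C\zeta n(\varepsilon_mx'+Y_m),$$

with $C$ independent of $\zeta$. Thus $x'\le C\zeta n\varepsilon_m+(C\zeta nY_m)^{1/2}$. Since $\zeta$ is arbitrary, in all cases

$$x'\le x/\eta+\sqrt n\;o(e_m+Y_m).$$

Summing over $\beta$ and dividing by $\sqrt{\Gamma n}$ proves (3.4).

For (3.5), let $G$ be the event that $\beta$ is played infinitely often and its score never falls below $v_\alpha$. Suppose that after $x$ plays its score $V$ satisfies $(x+1)(V-v_\alpha)\le1$. The word in (3.1) would then take the score below $v_\alpha$. By (E), the conditional probability of $G$ at that moment is at most $1-\delta^h$. By Lévy's zero–one law, such moments occur only finitely often on $G$. Hence eventually $(N_\beta(\tau_m)+1)\varepsilon_m>1$, which proves (3.5).

By (3.3) and (3.4), $z_{m+1}\le\frac34z_m+o(Y_m)$. Consequently $\sum_{m\le N}z_m=o(\sum_{m\le N}Y_m)$. Fatou's lemma supplies, almost surely, a sequence of integers $N$ along which $\sum_{m\le N}Y_m=O(N)$. Along it, $\sum_{m\le N}z_m=o(N)$ and $\sum_{m\le N}e_m=O(N)$. The Cauchy–Schwarz inequality gives $\sum_{m\le N}\sqrt{e_mz_m}=o(N)$, contradicting (3.5). ■

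ILLUSTRATION 3.6 (Condition (E) cannot be omitted). Take two cells, each with one policy, prior value $1/10$, and return equal to the state in $\{-1,0,1\}$. Resolve ties in favor of cell 1. Let $X^2\equiv0$. Let $X^1$ be a stationary concatenation of independent blocks, each equally likely to be

$$(0)\qquad\text{or}\qquad(1,1,-1,-1,-1,0,0,0).$$

This process is a function of an irreducible aperiodic finite Markov chain, so it mixes exponentially fast. Since $v_1=-1/9$ and $v_2=0$, (R\*) holds.

Suppose a block begins when the returns of cell 1 sum to zero and $N_1-N_2\in\{0,1\}$. In a long block, cell 1 is played at positions $1,2,3,4$ if the difference is 0, and at positions $2,3,6,8$ if it is 1. After either kind of block the supposition holds again. It holds initially with positive probability, and each cell is then played with density $1/2$.

## 4. INSTABILITY

The following heuristic motivates the construction. To hold the better device's estimate $\varepsilon$ above its mean, the gambler must skip a fraction of order $\varepsilon$ of the periods. To hold the poorer device's estimate at that level, he must play it in favorable stretches of length at least of order $1/\varepsilon$. A fraction of order $1/k$ of the time must therefore lie in atypical stretches of length $k$ or more.

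DEFINITION 4.1. Call a period *low*, *neutral*, or *high* according as heads has probability $1/4$, $2/3$, or $3/4$. Time is divided into independent, identically distributed *episodes*, and the stationary version of this renewal sequence is taken. Given the episodes, the tosses are independent.

*Coin I*, with parameter $\gamma\in(1,2)$. For each $\ell\ge1$, with probability $c_\gamma\ell^{-1-\gamma}$ an episode is a *storm* of $\ell$ low periods. Otherwise it is one high period. The constant is determined by $c_\gamma^{-1}=\sum_\ell(5\ell+1)\ell^{-1-\gamma}$, so that one period in six is low.

*Coin II*, with parameter $R=2^r\ge256$. For each $\ell\in\{R^5,R^{10},\dots\}$, with probability $R^5/\ell^2$ an episode is a *storm of size $\ell$*, consisting of $\ell$ low periods followed by $5\ell$ high periods. Otherwise it is one neutral period. The mean episode length is at most 8.

Episodes other than storms are *calm*. An instant between episodes is a *boundary*. Both coins have stationary probability $2/3$ of heads. Coin I is a noisy version of the familiar on–off model of long-range dependence (cf. [9]).

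LEMMA 4.2. *Both coins satisfy* (E) *with $\delta=1/4$. For coin I, $a(k)=O(k^{1-\gamma})$. For coin II, $a(k)=O(1/k)$.*

PROOF. The first assertion is immediate. The episode length $\ell^*$ satisfies $\mathrm E(\ell^*-y)^+=O(y^{-\chi})$, with $\chi=\gamma-1$ or $\chi=1$ respectively.

The standard renewal coupling [3] will be used. Let $t^*\ge0$ be the first common boundary of two independent copies. Exchanging their futures after $t^*$ preserves the joint law, so $a(k)\le P(t^*\ge k)$.

Put $t_0=0$. Using the two copies alternately, let $t_j$ be the first boundary at or after $t_{j-1}$. Given the earlier values, $t_j-t_{j-1}>y$ has probability at most $\mathrm E(\ell^*-y)^+$. For $j\ge3$, the event $t_j=t_{j-1}$ has conditional probability at least some $c\in(0,1)$, by the renewal theorem and the presence of episodes of length one.

If $t^*\ge k$, then some increment before the first such coincidence satisfies $t_j-t_{j-1}>k/(2j^2)$. Hence

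$$P(t^*\ge k)\le C\sum_j(1-c)^{j-3}(j^2/k)^\chi=O(k^{-\chi}).\qquad■$$

From now on, consider Example 2.5 with one of these coins. The *history* comprises all tosses so far and the full description of all episodes already begun. Let $S_n$ be the number of heads in periods $1,\dots,n$, minus $2n/3$. Counting heads as wins of device 1 and losses of device 2 gives, after $n$ periods,

$$m_1\bigl(p_1-\tfrac23\bigr)=m_2\bigl(p_2-\tfrac13\bigr)+S_n-\tfrac13.\tag{4.1}$$

During a run of device $\alpha$ against device $\beta$, call $m_\alpha(p_\alpha-p_\beta)$ the *lead*. It changes by $1-p_\beta$ on a win and by $-p_\beta$ on a loss, and the run ends when it becomes negative. Thus $\min(p_1,p_2)$ changes only at the end of a run, when it falls by at most $p_\beta/m_\alpha$.

A *cycle* is a run of device 2 followed by a run of device 1. Its *gap* is the value $\varepsilon=p_1-2/3$ at its start. It is *regular* if at that moment

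$$0<\varepsilon\le1/100,\qquad m_2\ge\varepsilon^{-3},\qquad m_2/4\le\varepsilon m_1\le m_2/2.\tag{4.2}$$

A regular cycle and its successor each lower the gap by at most $2/m_2$. Throughout both, the idle device's estimate lies in $(2/3,0.68)$, so their four runs are a.s. finite by the ergodic theorem. Comparison with a random walk of positive drift also gives the following fact for these runs.

(P) During any stretch in which the active device wins with probability $3/4$, its lead stays at or above its initial value with probability at least an absolute constant $c_0>0$.

LEMMA 4.3. *Given the history at the start of a regular cycle, with probability at least $c$ the run of device 2 ends with lead at most $-1/6$ and with no low period left in the current episode. For coin II, $c$ does not depend on $R$.*

PROOF. From any lead in $[0,h_0]$, some sequence of at most $2h_0+3$ tosses ends the run with lead at most $-1/6$. Indeed, let device 2 lose until its lead lies in $[0,p_1)$. If the lead is at most $p_1-1/6$, let it lose once more. Otherwise a win and a loss bring the lead into $(0,1/3)$, and a further loss suffices. Call this an *exit sequence*.

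The initial lead is at most $m_2/m_1\le1$.

Consider coin II. If no low period remains in the current episode, require that an exit sequence occur at once and that any new episodes during it be calm. This has probability at least $8^{-5}$.

Otherwise the current episode is a storm of some size $\ell$. By (P), the run survives its low periods with probability at least $c_0$, and the lead is then at most $1+\ell/3$. In high periods the lead has drift at most $-5/12$. If these continued indefinitely, Wald's identity would bound the expected time to enter $[0,1]$ by $\ell$. Entry therefore occurs within $4\ell$ periods with probability at least $3/4$. An exit sequence follows, within the storm, with probability at least $4^{-5}$.

Consider coin I. By (P), the run reaches a boundary with probability at least $c_0$. The leads at successive boundaries then follow a random walk. Its steps are bounded above by those obtained with $p_1=2/3$, which have negative mean. Its expected number of visits to any unit interval is therefore bounded, uniformly in $p_1$ and the starting point.

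An episode that begins with lead $y\ge1$ ends the run with probability at most $e^{-cy}$. A calm episode cannot end it, and during a storm the lead has bounded steps and drift at least $0.07$. Summing over unit intervals, choose a constant $h_0$ so that the final episode begins with lead above $h_0$ with probability at most $1/2$. The run then reaches a boundary with lead in $[0,h_0]$ with conditional probability at least $1/2$. From the first such boundary, an exit sequence in calm episodes has probability bounded away from zero. ■

Define the *yield* of a regular cycle with gap $\varepsilon$ to be

$$Y=\varepsilon^2n_1+\varepsilon n_2,$$

where $n_\alpha$ counts the plays of device $\alpha$ in that cycle and its successor.

LEMMA 4.4. *Let $\Lambda>0$.*

(i) *For coin I there is $T<\infty$ such that $\mathrm E[\min(Y,T)\mid\text{history}]\ge\Lambda$ at the start of every regular cycle with sufficiently small gap.*

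(ii) *For coin II with $R$ sufficiently large, the same holds with $T=R^4$, provided also that $R^3\le\varepsilon\ell\le R^4$ for some storm size $\ell$.*

PROOF. Condition on the event of Lemma 4.3 and on the history to the end of that run. This costs only a constant factor. If the run lasted at least $T/\varepsilon$ periods, then $Y\ge T$. Otherwise, for small $\varepsilon$, the count $m_2$ has at most doubled. By (4.2), device 1 then starts with a lead $h$ satisfying

$$\frac1{48\varepsilon}\le h\le\frac1{2\varepsilon}.$$

While its run continues, the change in this lead over $t$ periods from a boundary is

$$D_t+Z_t-\varepsilon't.$$

Here $\varepsilon'=p_2-2/3\in(0,\varepsilon)$, and $D_t$ is the sum of the heads probabilities minus $2t/3$. Given the episodes, $Z_t$ is a sum of independent centered variables, each of variance at most $1/4$.

(i) The run of device 1 starts at a boundary. Fix $z\in[1,T]$ and put $y=z/\varepsilon$, so that $y\ge h$. At boundaries, $h/2+D_t$ is a centered random walk with steps $\xi$ equal to $1/12$ or $-5\ell/12$. Let $\nu$ be the number of episodes until it leaves $(0,y)$.

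For $f(x)=\max\{0,x(y-x)\}$ and $0<x<y$,

$$f(x+\xi)\ge f(x)+f'(x)\xi-\min(\xi^2,2y|\xi|).$$

Since $\mathrm E\min(\xi^2,2y|\xi|)\le Cy^{2-\gamma}$, optional stopping gives $\mathrm E\nu\ge chy^{\gamma-1}$.

An episode is a storm of length at least $20y$ with probability $\pi\asymp y^{-\gamma}$, and such a storm forces exit. The probability that episode $\nu$ is such a storm is therefore $\pi\mathrm E\nu$. Consequently

$$\pi\mathrm E\nu\ge c/z,\qquad\mathrm E\nu\le Cy^\gamma.$$

The first $\nu$ episodes have expected total length $O(y^\gamma)=o(\varepsilon^{-2})$. By the inequalities of Doob and Markov, $|Z_t|+\varepsilon t<h/2$ throughout them, except with probability $o(1)$. This bound is uniform in $z\in[1,T]$ as $\varepsilon\to0$.

Outside this exceptional event, the lead exceeds $h/2+D_t$ by an amount in $(0,h)$. Since $D_t$ is monotone within episodes, the run survives until episode $\nu$ begins. If that episode is a storm of length at least $20y$, the run ends within its first $\lceil5y\rceil$ periods. By (P), device 2 is then played at least $y$ times with probability at least $c_0$.

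Thus $P(Y\ge z)\ge c/z-o(1)$. Integration gives $\mathrm E\min(Y,T)\ge c\log T-o(1)$, and a large $T$ proves (i).

(ii) All constants in this part are independent of $R$. Any periods left in the current episode are high. By (P), with probability at least $c_0$ device 1 reaches a boundary with lead $h'\ge1/(48\varepsilon)$. Condition on the history to that boundary, and measure time from it.

Put $\rho=\varepsilon\ell\in[R^3,R^4]$, and call a storm *large* if its size is at least $\ell$. An episode is large with probability $\pi\in[R^5/\ell^2,2R^5/\ell^2]$. Every storm has zero net effect on $D_t$. Hence, until the first large storm begins,

$$0\ge D_t\ge-\ell/R^5\ge-1/(R\varepsilon).$$

Given the episodes, Kolmogorov's inequality gives $\max_{j\le t}|Z_j|\le\sqrt t$ with probability at least $3/4$.

Suppose $h'\ge\ell/20$, and take $t=\lfloor R/(8\varepsilon^2)\rfloor$. Then $t\pi\le1/4$. With probability at least $1/2$, the lead remains for $t$ periods at least

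$$\varepsilon^{-1}\bigl(R^3/20-1/R-\sqrt R-R\bigr)>0.$$

On this event $Y\ge R/9$.

Suppose instead $h'<\ell/20$, and take $t=\lfloor(200\varepsilon)^{-2}\rfloor$. Then $t\pi\le1/2$. For each $i\le t/16$, episode $i$ is the first large one with probability at least $\pi/2$. Given this event, the preceding episodes have expected total length at most $t/2$. A large storm therefore begins by time $t$ with probability at least $ct\pi\ge cR^5/\rho^2$.

Each of $1/(R\varepsilon)$, $\sqrt t$, and $\varepsilon t$ is at most $h'/4$. With conditional probability at least $3/4$, the run survives to that storm, with lead at most $2h'\le\ell/10$. In low periods the drift is at most $-5/12$. By Wald's identity and Markov's inequality, the run ends within $\ell/2$ further periods with probability at least $1/2$. By (P), device 2 is then played at least $\ell/2$ times with probability at least $c_0$.

Hence $P(Y\ge\rho/2)\ge cR^5/\rho^2$. In both cases $\mathrm E\min(Y,R^4)\ge cR$, and a large $R$ proves (ii). ■

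THEOREM 4.5. *Let $\eta\in(0,1)$. In Example* 2.5, *use coin I with any $\gamma\in(1,2)$, or coin II with $R$ sufficiently large in terms of $\eta$. Conditions* (E) *and* (R\*) *hold, and* (CV) *holds for every fixed policy sequence. Nevertheless, for every $g>2/3$, the following hold together with positive probability:*

(i) *$p_1,p_2>2/3$ in every period, so that $\hat W_n(2,2)>2/3$ although $W_\infty(2,2)=-2/3$;*

(ii) *the gambler changes device infinitely often;*

(iii) *for all large $n$, the worst policy $(2,2)$ is selected in at least $n^{1-\eta}$ of the first $n$ periods.*

*This probability tends to 1 as $g\to\infty$.*

PROOF. The opening assertions follow from Example 2.5, Lemma 4.2, and Theorem 2.4. The plan is to show that $m_2$ grows faster than a high power of the reciprocal gap, so that no cycle can close the gap.

*Step 1: Constants.* Theorem 2.4 gives $S_n=o(n^\kappa)$ a.s., with $\kappa$ independent of $R$. Choose $d\ge3$ with $d(1-\kappa)\ge2$ and $d>1/\eta$. Apply Lemma 4.4 with $\Lambda=200\cdot2^{5d}$.

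For coin II, call an integer $k\ge0$ *favorable* if $2R^3\le2^{-k}\ell\le R^4$ for some storm size $\ell$. For coin I, call every $k$ favorable and put $r=1$. In either case, at least $r$ of any $5r$ consecutive nonnegative integers are favorable.

Choose $e=2^{-k_0}\le1/100$ so small that $2/3+2e<g$ and Lemma 4.4 applies to gaps at most $e$. For $k\ge k_0$, let $\tau_k$ be the first time a cycle begins with gap at most $2^{-k}$. Let $\mu_k$ be the value of $m_2$ at that time.

Let $K$ be large, and put $K'=K2^{-d(k_0+5r+2)}\ge1$. Say that a *$K$-start* occurs if $\tau_{k_0}<\infty$, if at that time the gap is at least $0.9e$ and $m_1,m_2\ge K$, and if $|S_n|\le n^\kappa$ for all $n\ge\tau_{k_0}$.

*Step 2: An exceptional event.* For favorable $k$, consider the first $J_k=\lfloor2^{-k}\mu_k/16\rfloor$ disjoint pairs of cycles from $\tau_k$ on. If the $j$th pair begins with a regular cycle whose gap lies in $(2^{-k-1},2^{-k}]$, let $Y_{kj}$ be its yield truncated at $T$. Otherwise, including when the pair does not exist, put $Y_{kj}=\Lambda$.

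These variables are bounded and have successive conditional means at least $\Lambda$. Chebyshev's inequality for martingales gives

$$P\Bigl(\sum_{j\le J_k}Y_{kj}<\Lambda J_k/2\Bigm|\text{history at }\tau_k\Bigr)\le C/J_k.$$

Let $F$ be the event that this shortfall occurs for some favorable $k\ge k_0$ with $\tau_k<\infty$ and $\mu_k\ge K'2^{(k+2)d}$. Summing over $k$ gives

$$P(F\mid\text{history at }\tau_{k_0})\le C/K,\tag{4.3}$$

where $C$ depends only on the coin, $d$, and $k_0$.

*Step 3: Induction.* Suppose a $K$-start occurs and $F$ does not. Let $\phi(k)$ count the favorable integers in $[k_0,k)$. It will be shown that, for all $k\ge k_0$,

$$\tau_k<\infty,\qquad\text{the gap at }\tau_k\text{ is at least }0.9\cdot2^{-k},\qquad\mu_k\ge K2^{5d\phi(k)}.\tag{4.4}$$

This holds for $k_0$. Assume it for $k$. Since $5\phi(k)\ge k-k_0-5r$, it follows that $\mu_k\ge K'2^{(k+2)d}$.

Consider a cycle beginning at a time $n\ge\tau_k$ with gap $\varepsilon\ge2^{-k-2}$. Then

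$$n\ge m_2\ge\varepsilon^{-d}.\tag{4.5}$$

Hence $|S_n|\le n^\kappa\le\varepsilon n/5$, since $K$ is large. As $n<m_1+m_2$ and $p_2\le p_1+1/m_1$,

$$\bigl|S_n-\tfrac13\bigr|\le\frac{\varepsilon m_1}5+\frac{m_2}{300},\qquad\frac13\le p_2-\frac13\le0.354.$$

Substitution in (4.1) gives $m_2/4\le\varepsilon m_1\le m_2/2$. Every such cycle is therefore regular, and lowers the gap by at most $2/\mu_k\le2^{-k}/20$.

By Theorem 3.4, one estimate converges to $2/3$ or $1/3$, so the gaps cannot remain above $2^{-k-1}$. Thus $\tau_{k+1}<\infty$. The gap at that time is at least $0.9\cdot2^{-k-1}$, and the cycle beginning then is regular. If $k$ is not favorable, this completes the induction step.

If $k$ is favorable, the first $2J_k$ cycles lower the gap by at most $4J_k/\mu_k\le2^{-k}/4$. They are therefore all completed before $\tau_{k+1}$. At that time regularity gives $m_1\le2^{k+1}\mu_{k+1}$, and so

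$$\Lambda J_k/2\le\sum_jY_{kj}\le4^{-k}m_1+2^{-k}\mu_{k+1}\le3\cdot2^{-k}\mu_{k+1}.$$

Since $J_k\ge2^{-k}\mu_k/32$, this yields $\mu_{k+1}\ge\Lambda\mu_k/192\ge2^{5d}\mu_k$. Hence (4.4) holds for all $k$.

Assertions (i) and (ii) follow, because $\min(p_1,p_2)$ never increases. By (4.2) and (4.5), $m_1\le m_2^{1+1/d}$ at the start of every late cycle. The inequality holds during a run of device 2 by comparison with the start of the current cycle. It holds during a run of device 1 by comparison with the start of the next. Thus $n\le2m_2^{1+1/d}$ for all large $n$. Every bet equals 2 by (i), so (iii) follows.

*Step 4: Large priors.* Keep $k_0$ fixed and let $K=g\to\infty$. An estimate $p_\alpha\le1$ requires $m_\alpha\ge g$. Hence any fall of $\min(p_1,p_2)$ that ends at or below $3/4$ has size at most $1/g$.

By Theorem 3.4, this minimum eventually falls to $2/3+e$ or below. At most one further run, which is a.s. finite, is then needed for a cycle to begin. At $\tau_{k_0}$ the gap is therefore at least $e-2/g$, and $m_1,m_2\ge g$. Since $S_n=o(n^\kappa)$ a.s., the probability of a $K$-start tends to 1. The last assertion of the theorem follows from (4.3).

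*Step 5: A fixed prior.* Fix $g>2/3$ and a large integer $K$. Put $K_2=K$ and $K_1=\lfloor K(1/3+e)/e\rfloor$. Consider the history in which all episodes up to $\tau_{k_0}$ are calm, and device $\alpha$ wins its first $K_\alpha$ plays and loses the rest. This history is finite and has positive probability.

Along it, an estimate below $\min(g,1)$ belongs to a device that has had all its wins. As in Step 4, at $\tau_{k_0}$ one has $m_1,m_2\ge K$ and

$$p_\alpha=\tfrac23+e+O(1/K),\qquad m_\alpha=\frac{K_\alpha}{2/3+e}+O(1).$$

By (4.1), $S_{\tau_{k_0}}=O(1)$ as $K\to\infty$.

A fresh sequence of episodes begins at this time. Its law is that of the stationary process conditioned on an event of positive probability. By Theorem 2.4,

$$\sup_t\bigl(|S_{\tau_{k_0}+t}-S_{\tau_{k_0}}|-t^\kappa/2\bigr)$$

is a.s. finite, and its law does not depend on $K$. Given the prescribed history, the probability of a $K$-start therefore tends to 1. By (4.3), that of $F$ tends to 0. Any sufficiently large $K$ completes the proof. ■

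## 5. CONCLUSION

For finite-state problems satisfying (E) and (R\*), the critical polynomial mixing exponent for the criterion filter is 1. Summable coefficients ensure settling and consistent estimation on the chosen cell. Coefficients of order $1/k$ permit perpetual switching and inconsistent estimation, although every fixed policy sequence has stable frequencies. Convergence outside a set of periods of density zero survives for every ergodic process, but the number of exceptional periods admits no uniform power-saving bound.

Nonsummable rates of order $o(1/k)$, such as $1/(k\log k)$, are not decided here. Nor is it decided whether (R) can replace (R\*), or whether the critical exponent changes when the cells are independent of one another.

## REFERENCES

1. H. Berbee, Convergence rates in the strong law for bounded mixing sequences, *Probab. Theory Related Fields* **74** (1987), 255–270.
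2. S. Grünewälder and A. Khaleghi, Approximations of the restless bandit problem, *J. Mach. Learn. Res.* **20** (2019), 1–37.
3. T. Lindvall, *Lectures on the Coupling Method*, Wiley, New York, 1992.
4. R. Ortner, D. Ryabko, P. Auer, and R. Munos, Regret bounds for restless Markov bandits, arXiv:1209.2693 (2012).
5. E. Rio, A maximal inequality and dependent Marcinkiewicz–Zygmund strong laws, *Ann. Probab.* **23** (1995), 918–937.
6. J. Shin, A. Ramdas, and A. Rinaldo, On the bias, risk and consistency of sample means in multi-armed bandits, arXiv:1902.00746 (2019).
7. A. Slivkins, Y. Xu, and S. Zuo, Greedy algorithm for structured bandits: a sharp characterization of asymptotic success / failure, arXiv:2503.04010 (2025).
8. L. Tesfatsion, A new approach to filtering and adaptive control: stability results, *Appl. Math. Comput.* **4** (1978), 27–44.
9. W. Willinger, M. S. Taqqu, R. Sherman, and D. V. Wilson, Self-similarity through high-variability: statistical analysis of Ethernet LAN traffic at the source level, *IEEE/ACM Trans. Networking* **5** (1997), 71–86.
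10. O. Zadorozhnyi, G. Blanchard, and A. Carpentier, Restless dependent bandits with fading memory, arXiv:1906.10454 (2019).
11. K. Zhou, M. L. Li, and K. Wang, The greedy advantage in finite-horizon bandits, arXiv:2607.29375 (2026).
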